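# On the Uncomputability of Sharp Treatment Effect Bounds under One-Way Preservation of Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Xu replace rank similarity with one-way preservation of stochastic dominance and bound distributional treatment effects by linear programming. We ask how far their bounds can be tightened when preservation holds across all compliance types, never-takers included. We show that the bounds can be nearly trivial where the effects are point identified, and that no algorithm closes this gap. The setting has a binary treatment, outcomes in $[0,1]$, a monotone instrument with nine or more values, and an exactly known, piecewise rational data distribution. Point identification is undecidable, and the sharp bounds on a counterfactual probability cannot be approximated with worst-case error below $1/2$. The sample size needed to learn a point identified effect has no computable upper bound. These results cover Han and Xu's monotone noise model, the condition in their revised paper, and their original type-level condition together with a bounded density. Under the revised condition, we also determine exactly which numbers in $(0,1)$ occur as sharp upper bounds for never-takers.

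## 1 Introduction

This paper studies the limits of the approach to distributional treatment effects proposed by Han and Xu (2023, 2025). They assume that first-order stochastic dominance (FOSD) between the treated outcomes of two mixtures of compliance types carries over to the untreated outcomes. This is weaker than the rank similarity of Chernozhukov and Hansen (2005), and it holds when $Y_0$ is a noisy increasing function of $Y_1$. A semi-infinite linear program then bounds the distribution of $Y_0$ among the treated. The natural next step is to enlarge the program until its bounds are sharp. We show that, in general, this cannot be done by any algorithm.

Our findings concern instruments with at least nine values and preservation across all compliance types.

(i) The existing bounds can be arbitrarily close to the worst-case bounds while the effects on both the treated and the untreated are point identified.

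(ii) Every algorithm that returns valid bounds has the same defect on some input.

(iii) The difficulty is also statistical. Learning a point identified effect can require a sample larger than any given computable function of the description of the distribution.

To see where the extra information lies, consider the always-takers ($AT$), compliers and never-takers ($NT$) of Imbens and Angrist (1994). The existing bounds compare always-takers with compliers, and the outcomes of never-takers cancel from them. Yet compliers are informative about how $Y_1$ is transformed into $Y_0$, so the observed distribution of $Y_0|NT$ restricts the unobserved distribution of $Y_1|NT$. If it forces $Y_1|NT$ to have the same distribution as $Y_1|AT$, then preservation forces $Y_0|AT$ to have the same distribution as $Y_0|NT$. The effect on the treated is then identified. The first step of this argument is a deconvolution problem under a nonnegativity constraint, and we show that this problem can simulate any computer program.

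Sharp bounds with discrete instruments are often values of linear or polynomial programs (Balke and Pearl, 1997; Mogstad, Santos and Torgovitsky, 2018; Duarte et al., 2024). Marx (2020) studies bounds in the latent index model, including under rank similarity. The closest lower bound we know is that of Boushehrian et al. (2026). They show that no polynomial-size family of linear expressions gives the sharp bounds in the discrete instrumental variable (IV) model. Those bounds remain computable. Ours cannot even be approximated, although the number of instrument values is fixed. Impossibility results of a different kind concern conditional distributions (Ackerman, Freer and Roy, 2019) and implications among conditional independence statements (Li, 2023).

The proofs borrow several classical ideas. Encoding a machine by multiplication and division goes back to Minsky (1967) and Conway (1972). Undecidability for finitely described infinite constraint systems appears in Freedman (1998). Measures with few atoms are determined by few moments (Karlin and Studden, 1966). Our characterization by semicomputable numbers is modeled on that of Hochman and Meyerovitch (2010) for entropies. What is new is the realization of such a system by a single monotone noise term in the IV model, with the largest possible gap.

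These are worst-case results, and the examples are knife-edge. They do not cover Condition S$_1$ of Han and Xu (2023), which involves only the treated, or the additive Model 1 of that paper. We do not know whether nine instrument values are necessary.

Section 2 states the conditions. Section 3 gives the lower bounds, and Section 4 shows what can still be calculated. Appendix A contains the construction, and Appendix B proves the results in the text.

## 2 Key Conditions and the Role of Never-Takers

Let $Y=DY_1+(1-D)Y_0$ with $Y_0,Y_1\in[0,1]$. Let $D=h(Z,\eta)\in\{0,1\}$ with $Z\in\{z_1,\dots,z_L\}$. There are no covariates. A *structure* consists of $h$ and a law of $(Y_0,Y_1,\eta,Z)$ that satisfy the following.

**Assumption Z.** *$Z\perp(Y_d,\eta)$ for $d\in\{0,1\}$, $h(z_1,\eta)\le\dots\le h(z_L,\eta)$, and $0<P[D=1|Z=z_1]<\dots<P[D=1|Z=z_L]<1$.*

The compliance types are $\mathcal T=\{AT,C_1,\dots,C_{L-1},NT\}$, where $C_j$ enters treatment between $z_j$ and $z_{j+1}$. Let $F_{d,t}$ be the CDF of $Y_d$ for type $t$. Knowing the law of $(Y,D,Z)$ is equivalent to knowing the law of $Z$, the type shares, and every $F_{d,t}$ other than $F_{0,AT}$ and $F_{1,NT}$ (Imbens and Rubin, 1997). Moreover,

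$$P[Y_0\le y|D=1]=\sum_tP[t|D=1]F_{0,t}(y),\qquad P[Y_1\le y|D=0]=\sum_tP[t|D=0]F_{1,t}(y).\tag{2.1}$$

Thus $F_{0,AT}$ is the only unknown in the quantile treatment effect (QTE) on the treated, and $F_{1,NT}$ is the only unknown in the QTE on the untreated.

### 2.1 Three Versions of Preservation

The first condition restates Remark 2.2 of Han and Xu (2023) and follows from their Condition S$_1^*$.

**Condition PD.** *If $\sum_t\delta_t=0$ and $\sum_t\delta_tF_{1,t}(\cdot)\le0$, then $\sum_t\delta_tF_{0,t}(\cdot)\le0$.*

The second is Condition S$_1$ of Han and Xu (2025), written for compliance types.

**Condition PD$^+$.** *For every $\delta\in\mathbb R^{\mathcal T}$,*
$$\sup_{y\in\mathbb R}\sum_t\delta_tF_{0,t}(y)\le\sup_{y\in\mathbb R}\sum_t\delta_tF_{1,t}(y).$$

The third is a special case of Model 2 of Han and Xu (2023), their monotone noise model.

**Condition N.** *$Y_0=\phi(Y_1,V)$, where $V\perp(Y_1,\eta)$ and $\phi(\cdot,v)$ is strictly increasing. Every $F_{d,t}$ has a bounded density.*

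Under monotone noise, $\sum_t\delta_tF_{0,t}(y)$ is an average of values and left limits of $\sum_t\delta_tF_{1,t}$. Hence N implies PD$^+$, which in turn implies PD. We treat these assumptions together.

**Definition 2.1.** A *preservation model* is a class of structures with two properties:

- It contains every structure that satisfies Condition N.
- Each member either satisfies PD$^+$, or satisfies PD and has a bounded density for $F_{1,NT}$.

Examples are Model 2 with strictly increasing outcome functions, the condition of Han and Xu (2025), and Condition S$_1^*$ with bounded densities. No numerical bound on a density is assumed known. Some tail restriction must accompany PD: if the other CDFs are continuous, small atoms of $F_{1,NT}$ at $0$ and $1$ make its premise fail whenever $\delta_{NT}\ne0$.

### 2.2 Information Omitted by the Existing Bounds

By the *Han–Xu bounds* we mean those of Corollary 2.1 in either version of their paper, with an infeasible program read as a trivial bound. They use untreated outcomes only through $\sum_j\gamma_jP[Y\le y,D=0|Z=z_j]$ with $\sum_j\gamma_j=0$. They therefore do not depend on $F_{0,NT}$. The next lemma shows that this CDF can be very informative.

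**Lemma 2.1.** *Consider a structure in a preservation model with $L\ge9$ and $F_{1,C_j}(u)=u^j$ on $[0,1]$ for $j\le8$. Fix $y$. Suppose $F_{0,C_j}(y)=\int u^j\,dK(u)$ for $j\le8$, where $K$ is a probability measure on $[0,1]$ with at most three support points in $(0,1)$. Then*
$$\int F_{1,NT}(u-)\,dK(u)\le F_{0,NT}(y)\le\int F_{1,NT}(u)\,dK(u).$$

As $y$ varies, the three points move. The data can thus impose linear functional equations with three terms on the unknown $F_{1,NT}$. Since a CDF is nondecreasing, such equations can express a rule of the form "if the density vanishes at these two points, it vanishes at a third." Finitely many such rules suffice to run a program.

## 3 Limits to Tightening the Bounds

We give the analyst the population distribution in closed form.

**Definition 3.1.** A law of $(Y,D,Z)$ is *rational* if the type shares and instrument probabilities are rational, and each identified $F_{d,t}$ is continuous on $\mathbb R$ and piecewise a ratio of polynomials. There must be finitely many pieces, with rational breakpoints and coefficients.

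Such a law is described by a finite list of integers. The first-order theory of the real field has effective quantifier elimination (Tarski, 1951). Hence, at a rational $y$, the finite Han–Xu bounds are algebraic numbers that can be computed exactly.

Throughout this section, fix a preservation model, $L\ge9$, and any positive rational type shares and instrument probabilities.

### 3.1 Point Identification and Approximation

**Theorem 3.1.** *Let $\varepsilon\in(0,1/20]$ be rational and $I=[3\varepsilon,1-3\varepsilon]$. From any Turing machine $M$ one can compute a rational law $P_M$, generated by a structure satisfying Condition N, with the following properties.*

*(i) If $M$ halts on empty input, then $F_{0,AT}$ and $F_{1,NT}$ are point identified.*

*(ii) If $M$ does not halt, then $P_M$ is generated by two structures satisfying Condition N whose values of $F_{0,AT}(y)$ differ by at least $1-5\varepsilon$ for every $y\in I$. The same is true of their values of $F_{1,NT}(y)$.*

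*(iii) In both cases the Han–Xu bounds, converted by (2.1) into bounds on $F_{0,AT}(y)$, have width at least $1-5\varepsilon$ for every $y\in I$.*

In case (i), the QTEs on the treated, on the untreated and in the population are all identified, although preservation is assumed in one direction only. In case (ii), the $\tau$-quantile effect on always-takers differs between the two structures by at least $1-6\varepsilon$ for every $\tau\in(5\varepsilon,1-5\varepsilon)$. This is almost the whole range of the outcome.

**Corollary 3.1.** *Consider algorithms whose input is a rational law known to be generated under Condition N, and whose numerical outputs are rational.*

*(i) No algorithm decides whether the QTE function on the treated is point identified.*

*(ii) For any $c<1/2$, no algorithm always returns both sharp bounds on $F_{0,AT}(1/2)$ with error at most $c$.*

*(iii) For any $c<1$, an algorithm that always returns valid bounds on $F_{0,AT}(1/2)$ returns an interval longer than $c$ at some law where this parameter is point identified.*

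*The same statements hold for the untreated and $F_{1,NT}(1/2)$.*

Both constants are optimal. The answer $1/2$ has error at most $1/2$, and the interval $[0,1]$ is always valid.

### 3.2 Sample Size

The next result applies to all statistical procedures, whether computable or not.

**Theorem 3.2.** *Let $\varepsilon$ and $I$ be as in Theorem 3.1, and let $n(\cdot)$ be a computable map from descriptions of rational laws to positive integers. There are two structures satisfying Condition N, with observed laws $P$ and $P'$, such that:*

*(i) $P$ is rational, and $F_{0,AT}$ and $F_{1,NT}$ are point identified at $P$;*

*(ii) each of these CDFs differs between the two structures by at least $1-5\varepsilon$ throughout $I$;*

*(iii) the laws of $n(P)$ independent draws from $P$ and from $P'$ are within $\varepsilon$ in total variation.*

Suppose a confidence interval for $F_{0,AT}(1/2)$ has coverage at least $1-a$ over the model. With $n(P)$ draws from $P$, it contains both parameter values with probability at least $1-2a-\varepsilon$. Its length is then at least $1-5\varepsilon$. Weak instruments are not the cause, since the propensity scores were fixed in advance.

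## 4 What Can Be Calculated

In this section the model consists of all structures satisfying PD$^+$, and the unobserved distributions may have atoms. Sharp upper bounds can then be approached from above.

**Theorem 4.1.** *Given a rational law compatible with PD$^+$ and a rational $y\in[0,1]$, one can compute a nonincreasing sequence of rationals that converges to the sharp upper bound on $F_{0,AT}(y)$. The same holds for $F_{1,NT}(y)$.*

A limit of a computable nonincreasing sequence of rationals is called *upper semicomputable*. For never-takers, nothing more can be said about the value of the bound.

**Theorem 4.2.** *A number $\theta\in(0,1)$ is the sharp upper bound on $F_{1,NT}(1/2)$ under PD$^+$ for some rational law if and only if it is upper semicomputable. The law can be chosen with $L=9$ and so that the bound is the same in every preservation model.*

Some upper semicomputable numbers are not computable (Specker, 1949). There is therefore a single closed-form distribution whose sharp bound cannot be computed to arbitrary precision. For that distribution, the sequence in Theorem 4.1 has no computable rate of convergence.

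## Appendix A. The Construction

Fix a rational $\varepsilon\in(0,1/20]$. We translate a program into rules, the rules into linear equations for a CDF, and the equations into a noise term.

### A.1 From Programs to Rules

A *chart* is a map $\sigma(s)=(as+b)/(cs+d)$ from $[0,1]$ into $[0,1]$, with rational coefficients and $\sigma'>0$. Charts are closed under composition, and they and their inverses are Lipschitz. A *rule system* is a finite list of rules

$$\sigma_1(s)\in S_{b_1}\ \text{ and }\ \sigma_2(s)\in S_{b_2}\ \Longrightarrow\ \sigma_0(s)\in S_{b_0}\qquad(s\in[0,1)),\tag{A.1}$$

where the $\sigma_i$ are charts and either or both premises may be absent.

Start from empty sets and apply all rules in rounds $1,2,\dots$. The limits $S_1,\dots,S_B\subseteq[0,1)$ are the smallest sets obeying the rules. After each round, the sets are computable finite unions of intervals with rational endpoints. Let $d_b(s)$ be the round in which $s$ enters $S_b$, with $d_b(s)=\infty$ if it never does.

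**Lemma A.1.** *Suppose a program lists rationals in $[0,1]$ with supremum $\alpha$, where $\alpha=0$ if it lists none. From the program one can compute a rule system with*
$$S_1=[0,\varepsilon(1+\alpha))\cup[2\varepsilon,1).$$
*The set $S_1$ occurs in no premise. The only rule that has a premise and adds points to $S_1$ has $\sigma_0(s)=\varepsilon(1+s)$.*

*Proof.* We first work with subsets of $[0,\infty)$ and rules made of increasing rational affine maps of $x$. These take the form (A.1) after the sets are transported by $x\mapsto x/(1+x)$. The range of $x$ is parametrized affinely if it is bounded, and by $s/(1-s)$ if it is $[0,\infty)$.

Let $\mathcal K$ be the set of integers $k$ such that
$$4\cdot2^j\le3^k\quad\text{and}\quad3^k+1\le(4+r)2^j$$
for some integer $j\ge0$ and some listed $r$. This set is computably enumerable.

We use the following theorem of Minsky (1967). Every Turing machine can be effectively simulated by a machine with finitely many counters and instructions to increment, decrement and test for zero. Store the counters as exponents of distinct primes in one integer $n$. An instruction from state $q$ to state $q'$ then multiplies $n$ by $p$, or divides it by $p$ provided $p\mid n$, or leaves it unchanged provided $p\nmid n$.

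Build a nondeterministic machine that starts at $(q_0,1)$ and raises the exponent of $3$ and a work counter to a common arbitrary value $k$. It then runs an acceptor for $\mathcal K$ on the work counter, clears all work counters, and enters a state $\mathrm{out}$. Thus $(\mathrm{out},n)$ is reachable exactly when $n=3^k$ with $k\in\mathcal K$.

For each prime used, the rules $[0,1)\subseteq A_p$ and $x\in A_p\Rightarrow x+p\in A_p$ generate $A_p=\{x:p\mid\lfloor x\rfloor\}$. Introduce a set $Q_q$ for each state, with the rule $[1,2)\subseteq Q_{q_0}$. For the three kinds of instruction use, respectively,

$$\begin{aligned}
x\in A_p,\ x/p\in Q_q&\ \Rightarrow\ x\in Q_{q'},\\
x\in A_p,\ x\in Q_q&\ \Rightarrow\ (x+i)/p\in Q_{q'}&&(0\le i<p),\\
x+i\in A_p,\ x\in Q_q&\ \Rightarrow\ x\in Q_{q'}&&(1\le i<p).
\end{aligned}$$

These rules act on the intervals $[n,n+1)$ exactly as the instructions act on $n$. Hence $Q_{\rm out}=\bigcup_{k\in\mathcal K}[3^k,3^k+1)$.

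The rules $[4,5)\subseteq G$ and $x\in G\Rightarrow2x\in G$ generate $G=\bigcup_{j\ge0}2^j[4,5)$. Define $H$ by
$$x\in Q_{\rm out}\Rightarrow x\in H;\qquad x\in G,\ x+1\in H\Rightarrow x\in H;\qquad x\in G,\ 2x\in H\Rightarrow x\in H.$$

We claim that $H\cap[4,5)=[4,4+\alpha)$. The set $\bigcup_{j\ge0}2^j[4,4+\alpha)$ obeys these three rules, because $G\subseteq[4,\infty)$ and $G$ misses every interval $[4\cdot2^j-1,4\cdot2^j)$. This set therefore contains $H$.

Conversely, let $4\le x<4+r$ for a listed $r$. Since $\log_23$ is irrational, there are $j,k$ with $2^jx<3^k$ and $3^k+1\le(4+r)2^j$. Then $k\in\mathcal K$. The second rule gives $[4\cdot2^j,3^k+1)\subseteq H$, so $2^jx\in H$. Applying the third rule $j$ times gives $x\in H$, which proves the claim.

Finally, define $S_1\subseteq[0,1)$, which is not transported, by $[0,\varepsilon)\subseteq S_1$, $[2\varepsilon,1)\subseteq S_1$, and $4+s\in H\Rightarrow\varepsilon(1+s)\in S_1$. $\square$

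### A.2 From Rules to Equations

Take the system of Lemma A.1, and let $R$ be its number of rules.

**The baseline CDF.** Cut $[0,\varepsilon]$ and $[1-\varepsilon,1]$ into *cells* of length $\ell$. Here $\varepsilon/\ell$ is any integer large enough for the following allocation, read from left to right.

- The interval $[0,\varepsilon]$ holds one unused cell, then $6R+11$ *spare* cells, then $B+2(R+1)$ *stations* of three consecutive cells each.
- The interval $[1-\varepsilon,1]$ holds one *reservoir* cell, then $6R+11$ spare cells, then at least one unused cell.

Any remaining cells are unused. The chart of a station is the increasing affine map of $[0,1]$ onto its middle cell. Each station is either *loose* or *tight*. There is a loose station with chart $\chi_0$, and there are tight stations with charts $\chi_2,\dots,\chi_B$. For each $j=0,\dots,R$, there is a loose station with chart $\xi_j$ and a tight one with chart $\zeta_j$.

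Let $\bar f$ be the CDF whose density equals

- $0$ on $[\varepsilon,1-\varepsilon]$;
- $1+(1-2\varepsilon)/\ell$ on the reservoir;
- $1,0,2$ on the three cells of each tight station;
- $1$ elsewhere in $[0,1]$.

Then $\bar f=\varepsilon$ on $[\varepsilon,1-\varepsilon]$.

**Tests.** For a function $g$ on $[0,1]$, viewed as a perturbation of $\bar f$, put

$$X_1(s)=\frac{\varepsilon}{1-2\varepsilon}\,g\big(\varepsilon+(1-2\varepsilon)s\big),\qquad X_b=\frac{g\circ\chi_b}{\ell}\quad(b=0,2,\dots,B).\tag{A.2}$$

Choose a rational $C>0$ with $C\sigma_i'\ge2\sigma_0'$ on $[0,1]$ for every premise $i$ of every rule. If (A.1) is the $j$-th rule, define the *test*
$$T_j=C\sum_{\text{premises }i}X_{b_i}\circ\sigma_i-X_{b_0}\circ\sigma_0 .$$
We sometimes include one further test,
$$T_0(s)=g(s)+\frac{2}{\varepsilon\ell}X_1(\varepsilon+\varepsilon s).$$
Write $T_j=T_j^+-T_j^-$ according to the displayed signs. Then $T_j^+$ has at most two terms and $T_j^-$ has at most one. Each term is a positive rational multiple of $g$ composed with a chart.

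**Checks.** For a constant $\kappa>0$ chosen below, the *checks* are the following equations in $s$, in this order:

$$g(\ell s)=0,\qquad g(1-\ell+\ell s)=0,\qquad X_1(\varepsilon s)=0,\qquad X_0(s)+X_1(s)=0,\tag{A.3}$$

and, for each included test,

$$g\circ\xi_j+\kappa T_j^+=0,\qquad g\circ\zeta_j+g\circ\xi_j+\kappa T_j^-=0.\tag{A.4}$$

After rescaling, check $e\in\{1,\dots,E\}$ reads
$$\sum_i\omega_{ei}\,g(\psi_{ei}(s))=0.$$
It has at most three charts $\psi_{ei}$, and its weights $\omega_{ei}$ are positive and sum to one. Call each pair $(e,i)$ a *head*. There are at most $6R+11$ heads, and their charts do not depend on $\kappa$.

Give each head its own spare cell on each side, with midpoints $r^-<\varepsilon$ and $r^+>1-\varepsilon$. Write $p=\psi_{ei}(0)$ and $q=\psi_{ei}(1)$. By the layout, $r^-<p$ whenever $p>0$, and $q<r^+$ whenever $q<1$. From now on $\delta_u$ denotes the point mass at a real number $u$. Define for each head

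$$\nu^-=\frac{\delta_{r^-}+\kappa\,\mathrm{Unif}[0,p]}{1+\kappa},\qquad\nu^+=\frac{\delta_{r^+}+\kappa\,\mathrm{Unif}[q,1]}{1+\kappa},$$

except that $\nu^-=\delta_0$ if $p=0$ and $\nu^+=\delta_1$ if $q=1$. Their supports are $[0,p]$ and $[q,1]$.

**The choice of $\kappa$.** Consider the Banach space of Lipschitz functions on $[0,1]$ with $g(0)=0$, where $\|g\|$ is the Lipschitz constant. Define a linear operator $\Phi$ on it as follows.

- For each included test, $(\Phi g)\circ\xi_j=-T_j^+$ and $(\Phi g)\circ\zeta_j=T_j$. On the outer cells of these stations, $\Phi g$ interpolates linearly to zero at the ends of the station.
- On the left spare cell of a head with $p>0$, $\Phi g$ is a tent that vanishes at the ends and equals $-p^{-1}\int_0^pg$ at $r^-$.
- On the right spare cell of a head with $q<1$, it is the tent equal to $-(1-q)^{-1}\int_q^1g$ at $r^+$.
- Elsewhere $\Phi g=0$.

We have $\sup|g|\le\|g\|$, and the charts have computable Lipschitz bounds. We can therefore compute a rational $C_\Phi\ge\max\{1,\|\Phi\|\}$. Set $\kappa=\ell/(2C_\Phi)$.

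The next two lemmas say what the checks exclude and what they permit.

**Lemma A.2.** *Let $f$ be a CDF with $f(0)=0$ and $f(1-)=1$, and suppose $g=f-\bar f$ satisfies every check on $[0,1)$. Then*
$$0\le g(1/2)\le(1-2\varepsilon)(1-\alpha).$$
*If $T_0$ is included and $\alpha=1$, then $f=\bar f$.*

*Proof.* The CDF $\bar f$ is constant on $[\varepsilon,1-\varepsilon]$ and on the middle cell of each tight station. So $X_1,\dots,X_B$ are nondecreasing. By (A.4), $\kappa T_j=g\circ\zeta_j$, so every test is nondecreasing on $[0,1)$. The function $X_0(s)+s$ is also nondecreasing. Hence (A.3) shows that $X_1$ is $1$-Lipschitz on $[0,1)$ with $X_1(0)=0$.

Let $x_b=X_b'\ge0$ be the almost everywhere derivatives. Differentiating the test of a rule gives
$$\sigma_0'\,x_{b_0}\circ\sigma_0\le C\sum_{\text{premises }i}\sigma_i'\,x_{b_i}\circ\sigma_i\quad\text{a.e.}$$
Charts and their inverses preserve null sets. Induction on the rounds therefore gives $x_b=0$ a.e. on $S_b$. The complement of $S_1$ has length $\varepsilon(1-\alpha)$, so $0\le X_1\le\varepsilon(1-\alpha)$ on $[0,1)$. This proves the first claim.

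If $\alpha=1$, then $X_1=0$ on $[0,1)$, so $T_0=g$ is nondecreasing there. Since $g(0)=g(1-)=0$, it follows that $g=0$. $\square$

**Lemma A.3.** *Let $x_1,\dots,x_B:[0,1)\to[0,1]$ be measurable, with $x_1=0$ outside $[\varepsilon,2\varepsilon)$. There is a function $g$ with $g(0)=g(1)=0$ and $\|g\|\le2/\ell$ such that:*

*(i) $X_b'=x_b$ a.e. for $b\ge1$, every check holds on $[0,1]$, and $\int g\,d\nu^\pm=0$ for every head;*

*(ii) $g=(1-2\varepsilon)\varepsilon^{-1}\int x_1$ on $[3\varepsilon,1-\varepsilon]$, $0\le g\le1$ on $[\varepsilon,1-\varepsilon+\ell]$, and $|g|\le\varepsilon$ elsewhere;*

*(iii) $(\bar f+g)\circ\zeta_j-\kappa T_j$ is constant for each included test, and $(\bar f+g)'\ge0$ a.e. outside the ranges of these $\zeta_j$.*

*In particular, $\bar f+g$ is a CDF if all included tests are nondecreasing. The test $T_0$ is nondecreasing if $x_1=1$ on $[\varepsilon,2\varepsilon)$.*

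*Proof.* Put $X_b(s)=\int_0^sx_b$ for $b\ge1$, and $X_0=-X_1$. Through (A.2), these define a function $g_*$ on $[\varepsilon,1-\varepsilon]$ and on the ranges of the $\chi_b$. Let $g_*$ return linearly to zero across the reservoir and across the third cell of each of these stations. Let it vanish elsewhere. Then $\|g_*\|\le1/\ell$. Define
$$g=\sum_{k\ge0}(\kappa\Phi)^kg_*,\qquad\text{so that}\qquad g=g_*+\kappa\Phi g.$$
Since $\|\kappa\Phi\|\le\ell/2$, we have $\|g\|\le2/\ell$ and $\|\kappa\Phi g\|\le1$.

The functions $g_*$ and $\Phi g$ are never nonzero at the same point. Hence $g$ has the prescribed $X_b$ and satisfies (A.3). The definition of $\Phi$ gives (A.4) and $\int g\,d\nu^\pm=0$. This proves (i).

Part (ii) follows from (A.2) and the fact that $g$ is $1$-Lipschitz on $[0,\varepsilon]$ and on $[1-\varepsilon+\ell,1]$.

For (iii), the first statement follows from (A.4). Next, $g'\ge0$ on $[\varepsilon,1-\varepsilon]$ and on the ranges of $\chi_2,\dots,\chi_B$. On the reservoir, $g'\ge-(1-2\varepsilon)/\ell$. On all other cells where $g$ is nonzero, apart from the ranges of the $\zeta_j$, we have $g'\ge-1$ and $\bar f'\ge1$.

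The last claim follows from $T_0'(s)=g'(s)+(2/\ell)\,x_1(\varepsilon+\varepsilon s)$. $\square$

### A.3 From Equations to Monotone Noise

Call a family $(K_y)_{y\in[0,1]}$ of probability measures a *path* if $K_y$ is the law of $\Psi(y,V)$, where each $\Psi(\cdot,v)$ is continuous and nondecreasing from $0$ to $1$. Mixtures of paths are paths.

Given a path, put $\phi(u,v)=\min\{y:\Psi(y,v)\ge u\}$. This is strictly increasing in $u$, because $\Psi(\phi(u,v),v)=u$. With $V$ independent of everything else, $Y_0=\phi(Y_1,V)$ satisfies

$$F_{0,t}(y)=\int F_{1,t}\,dK_y.\tag{A.5}$$

Write $\nu\to\nu'$ for the segment $(1-s)\nu+s\nu'$, $s\in[0,1]$. Suppose $\nu$ has support $[a,b]$. Its quantile function $Q$, with $Q(0)=a$, is then continuous. For $v\in(0,1)$, the $v$-quantiles along $\delta_a\to\nu$ and $\nu\to\delta_b$ are
$$Q\big(\max\{0,1-(1-v)/s\}\big)\qquad\text{and}\qquad Q\big(\min\{1,v/(1-s)\}\big).$$
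Both are continuous and nondecreasing in $s$. Such segments can therefore be joined to form paths, with $V$ the quantile level.

Divide $[0,\varepsilon]$ into $E$ equal periods, one for each check in order, and divide each period into five equal phases. Head $(e,i)$ stays at $\delta_0$ before period $e$ and at $\delta_1$ after it. During period $e$ it follows
$$\delta_0\to\nu^-\to\delta_p\rightsquigarrow\delta_q\to\nu^+\to\delta_1,$$
where $s$ is affine in $y$ within each phase. The middle phase, called the *sweep*, is $s\mapsto\delta_{\psi_{ei}(s)}$. Let $\mu$ be the mixture of these paths with weights $\omega_{ei}/E$.

Every $g$ from Lemma A.3 satisfies

$$\int g\,d\mu_y=0\qquad\text{for all }y.\tag{A.6}$$

During a sweep, this is the corresponding check. In any other phase, the integral is affine in $y$ and vanishes at both ends.

For a Lipschitz CDF $f$ and a path $K$, let $\Sigma(f,K)$ be the structure with the given type shares and instrument probabilities, with $Y_0=\phi(Y_1,V)$, and with
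$$F_{1,AT}=\bar f,\qquad F_{1,C_j}(u)=u^{\min\{j,8\}},\qquad F_{1,NT}=f.$$
All paths used below are finite mixtures of paths made of finitely many segments and sweeps. By (A.5), the untreated CDFs are then Lipschitz, so Condition N holds.

The law generated by $\Sigma(\bar f,\mu)$ is rational and can be computed. Indeed, (A.5) is affine with rational coefficients along a segment, and piecewise rational with rational breakpoints along a sweep.

**Lemma A.4.** *Suppose $K_y=w\mu_y+(1-w)\delta_0$ for $y\le\varepsilon$, where $w\in(0,1]$. If a structure in a preservation model generates the same law as $\Sigma(\bar f,K)$, then its $f=F_{1,NT}$ satisfies the hypotheses of Lemma A.2.*

*Proof.* During a sweep, $K_y$ has at most three support points in $(0,1)$. With $g=f-\bar f$, Lemma 2.1 gives
$$\int g(u-)\,dK_y(u)\le0\le\int g(u)\,dK_y(u).$$

In the first sweep, all mass lies at $0$ and $\ell s$. The left inequality gives $f(\ell s-)\le\ell s$, so $f(0)=0$. Now $g(0)=g(1)=0$. In the second sweep, the right inequality gives $g(1-\ell+\ell s)\ge0$, so $f(1-)=1$.

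Mass at $0$ and $1$ therefore contributes to neither integral. Check $e$ thus holds at each $s$ for which no $\psi_{ei}(s)$ is a jump of $f$. Only countably many $s$ are excluded, and right-continuity extends the check to $[0,1)$. $\square$

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

Write $f=F_{1,NT}$, and let $U$ be the set of support points of $K$ in $(0,1)$. The polynomial
$$\Pi(u)=u(1-u)\prod_{v\in U}(u-v)^2$$
has degree at most eight, is nonnegative on $[0,1]$, and satisfies $\int\Pi\,dK=0$. Fix $a>0$.

Suppose first that PD$^+$ holds. Let $W_0$ be a polynomial of degree at most four that equals $f+a$ on $U\cup\{0,1\}$. Since $f$ is upper semicontinuous, the set $\{u\in[0,1]:f(u)\ge W_0(u)\}$ is compact. It contains no zero of $\Pi$. Hence $W=W_0+A\Pi\ge f$ on $[0,1]$ for a large constant $A$.

Write $W(u)=\sum_{j=0}^8w_ju^j$. Since $w_0\ge0$, we have $f-\sum_{j=1}^8w_jF_{1,C_j}\le w_0$ on all of $\mathbb R$. Condition PD$^+$ gives
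$$F_{0,NT}(y)\le\int W\,dK=\int f\,dK+a.$$

For the lower bound, interpolate the lower semicontinuous function $f(u-)-a$ at the same points and subtract a large multiple of $\Pi$. This gives $W(u)\le f(u-)$ on $[0,1]$, with $w_0\le0$. So $\sum_{j=1}^8w_jF_{1,C_j}-f\le-w_0$ on $\mathbb R$, and PD$^+$ gives $F_{0,NT}(y)\ge\int f(u-)\,dK-a$.

Now suppose PD holds and $f$ is Lipschitz. Interpolate $f\pm a$ on $U$, but take $W_0(0)=0$ and $W_0(1)=1$. Near $0$ and $1$, $|f-W_0|$ is at most a constant times $\Pi$. So $W=W_0\pm A\Pi$ again lies on the required side of $f$ for large $A$. Here $w_0=0$ and $\sum_jw_j=1$, so PD applies and gives the same bounds. Let $a\downarrow0$. $\square$

### B.2 Proof of Theorem 3.1

Apply Appendix A, with $T_0$ included, to the program that runs $M$ and lists the number $1$ if $M$ halts. Thus $\alpha=1$ if $M$ halts, and $\alpha=0$ otherwise.

Put $m=1-\varepsilon$. Let $\pi$ be the unique polynomial of degree at most eight with
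$$\varepsilon\int_0^1u^k\pi(u)\,du=(1-\varepsilon)\{(m+\ell)^k-m^k\},\qquad k=0,\dots,8.$$
Its coefficients are rational and tend to zero with $\ell$. In Section A.2, choose $\ell\le\varepsilon/2$ small enough that $|\pi|\le1/10$ on $[0,1]$. The probability measures
$$\rho^0=(1-\varepsilon)\delta_{m+\ell}+\varepsilon\,du,\qquad\rho^1=(1-\varepsilon)\delta_m+\varepsilon(1+\pi(u))\,du$$
have support $[0,1]$ and the same first eight moments.

For $i\in\{0,1\}$, define a path $\rho^i_y$ as follows. It equals $\delta_0$ on $[0,\varepsilon]$ and follows $\delta_0\to\rho^i$ on $[\varepsilon,2\varepsilon]$. It stays at $\rho^i$ on $[2\varepsilon,1-\varepsilon]$ and follows $\rho^i\to\delta_1$ on $[1-\varepsilon,1]$. Set
$$K^i_y=\varepsilon\mu_y+(1-\varepsilon)\rho^i_y.$$
Let $P_M$ be the law generated by $\Sigma(\bar f,K^0)$. As in Section A.3, it is rational and computable from $M$.

The paths $K^0$ and $K^1$ give the same complier distributions. For always-takers, use $\bar f(m)=\varepsilon$ and $\bar f(m+\ell)=1-\varepsilon+\ell$. For $y\in I$,

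$$\int\bar f\,dK^0_y-\int\bar f\,dK^1_y\ge(1-\varepsilon)\{(1-\varepsilon)(1-2\varepsilon)-\varepsilon/10\}\ge1-5\varepsilon.\tag{B.1}$$

*Part (i).* By Lemmas A.4 and A.2, every compatible structure has $F_{1,NT}=\bar f=F_{1,AT}$. Applying PD in both directions to these two types gives $F_{0,AT}=F_{0,NT}$, which is identified.

*Part (ii).* Apply Lemma A.3 with $x_b=1-\mathbf 1_{S_b}$, so that $x_1=\mathbf 1_{[\varepsilon,2\varepsilon)}$. If the conclusion of a rule fails at $s$, then one of its premises fails at $s$. By the choice of $C$, every test is nondecreasing. Hence $\bar f+\lambda g$ is a Lipschitz CDF for each $\lambda\in[0,1]$.

We choose $\lambda$ so that never-takers do not reveal the change of path. Let
$$\begin{aligned}\Delta(\lambda)&=\int(\bar f+\lambda g)\,d\rho^1-\int\bar f\,d\rho^0\\&=-(1-\varepsilon)\{(1-\lambda)(1-2\varepsilon)+\ell\}+\varepsilon\int_0^1\bar f\pi+\varepsilon\lambda\int_0^1g(1+\pi).\end{aligned}$$
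Lemma A.3(ii) and $\varepsilon\le1/20$ give
$$1\ge\int_0^1g(1+\pi)\ge0.9(1-2\varepsilon)(1-4\varepsilon)-2.2\varepsilon^2\ge0.64.$$
Therefore
$$\Delta(1)\ge-\ell+0.54\varepsilon>0,\qquad\Delta(1-2\varepsilon)\le-1.71\varepsilon+1.1\varepsilon<0.$$
Choose $\lambda\in(1-2\varepsilon,1)$ with $\Delta(\lambda)=0$. Together with (A.6), this gives

$$\int(\bar f+\lambda g)\,dK^1_y=\int\bar f\,dK^0_y\qquad\text{for all }y.\tag{B.2}$$

So $\Sigma(\bar f+\lambda g,K^1)$ also generates $P_M$. On $I$, its $F_{1,NT}$ exceeds $\bar f$ by $\lambda(1-2\varepsilon)\ge1-4\varepsilon$. The gap for $F_{0,AT}$ is (B.1).

*Part (iii).* The structures $\Sigma(\bar f,K^0)$ and $\Sigma(\bar f,K^1)$ satisfy Condition N and agree on every identified object other than $F_{0,NT}$. They have the same Han–Xu bounds, and those bounds are valid for both. Now apply (B.1). $\square$

### B.3 Proof of Corollary 3.1

In each case, an algorithm contradicting the claim would decide the halting problem when applied to $P_M$. For (i), this follows from Theorem 3.1 and (2.1).

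For (ii), enlarge $c$ to a rational below $1/2$, and choose $\varepsilon$ with $1-5\varepsilon>2c$. The value $v$ of the parameter in $\Sigma(\bar f,K^0)$ is a rational that can be computed from $M$. If $M$ halts, both outputs are within $c$ of $v$. Otherwise one sharp bound is more than $2c$ from $v$, so one output is more than $c$ from $v$.

For (iii), choose $\varepsilon$ with $1-5\varepsilon>c$. If the claim failed, the returned interval would be shorter than $1-5\varepsilon$ exactly when $M$ halts. $\square$

### B.4 Proof of Theorem 3.2

Use the construction of Section B.2, and let
$$N=\min\{d_1(s):\varepsilon\le s<2\varepsilon\}.$$
This is finite exactly when $M$ halts, and for each integer $k$ we can decide whether $N\le k$. Hence no computable function of $M$ bounds $N$ over all halting machines. Choose a halting $M$ with

$$4R\,2^{-N}n(P_M)\le\varepsilon,\tag{B.3}$$

and put $P=P_M$. Part (i) follows from Theorem 3.1.

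Apply Lemma A.3 with
$$x_1=\mathbf 1_{[\varepsilon,2\varepsilon)},\qquad x_b=\min\{1,2^{d_b-N}\}\quad(b\ge2).$$
The second formula also gives $x_1$ on $[\varepsilon,2\varepsilon)$. For a rule with premises,
$$d_{b_0}\circ\sigma_0\le1+\max_id_{b_i}\circ\sigma_i.$$
In view of the last two statements of Lemma A.1, this gives $x_{b_0}\circ\sigma_0\le2\max_ix_{b_i}\circ\sigma_i$. The test of that rule is thus nondecreasing, and so is $T_0$. For a rule without premises, $T_j'\ge-2^{1-N}\sigma_0'$ a.e.

The derivation of (B.2) used only parts (i) and (ii) of Lemma A.3. So (B.2) holds for the present $g$ and some $\lambda\in(1-2\varepsilon,1)$. By Lemma A.3(iii), the bounded signed density $(\bar f+\lambda g)'$ has a negative part of mass $\beta\le R\,2^{1-N}$. Let $\tilde f$ be the CDF of its normalized positive part. The two densities are at $L^1$ distance $2\beta$.

Let $P'$ be generated by $\Sigma(\tilde f,K^1)$. It differs from $P$ only through $F_{0,NT}$. By (B.2), the two versions of that distribution are the images of these two densities under the same Markov kernel, $u\mapsto\mathrm{Law}(\phi(u,V))$. Markov kernels contract the total variation norm of signed measures. Hence $P$ and $P'$ are within $2\beta$ in total variation, and (B.3) gives (iii).

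On $I$, the gap for never-takers is at least $1-4\varepsilon-2\beta\ge1-5\varepsilon$. The gap for always-takers is (B.1). This proves (ii). $\square$

### B.5 Proof of Theorem 4.1

For candidates $(F,G)$ for $(F_{0,AT},F_{1,NT})$, let $H_0(\delta;F)$ and $H_1(\delta;G)$ be the two suprema in PD$^+$. A pair of CDFs on $[0,1]$ belongs to the identified set exactly when $H_0\le H_1$ for all $\delta\in[-1,1]^{\mathcal T}$. For sufficiency, let $\eta$ be the compliance type.

Compute a rational upper bound $\Lambda$ on the sum of the Lipschitz constants of the identified CDFs. Let $k$ run through the multiples of the denominator of $y$. Call a pair *$k$-admissible* if all its support points and masses are multiples of $1/k$ and
$$H_0(\delta;F)\le H_1(\delta;G)+2(\Lambda+1)/k\qquad\text{for all }\delta\in[-1,1]^{\mathcal T}.$$
There are finitely many candidates, and admissibility is decidable by Tarski's theorem. Let $U_k$ be the largest value of the parameter over $k$-admissible pairs.

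We first show that $U_k$ is a valid upper bound. Since CDFs are monotone, restricting either supremum to the grid $k^{-1}\mathbb Z$ changes it by at most $\Lambda/k$. Replacing $F(u)$ by $\lceil kF(\lfloor ku\rfloor/k)\rceil/k$ thus changes $H_0$ by at most $(\Lambda+1)/k$, and likewise for $G$ and $H_1$. This rounding turns any pair in the identified set into a $k$-admissible pair and does not lower its value at $y$.

Next, take maximizing pairs $(F_k,G_k)$ and a subsequence converging weakly to $(F,G)$. Convergence at continuity points and right-continuity give
$$H_0(\delta;F)\le\liminf H_0(\delta;F_k).$$
The supremum $H_1$ can be taken over $[-1,1]$. If $u_k\to u$, every limit point of $G_k(u_k)$ lies in $[G(u-),G(u)]$. Since the identified CDFs are continuous,
$$\limsup H_1(\delta;G_k)\le H_1(\delta;G).$$
So $(F,G)$ is in the identified set. Finally, $\limsup F_k(y)\le F(y)$ and $\limsup G_k(y)\le G(y)$. The running minimum of the $U_k$ therefore converges to the sharp upper bound. $\square$

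### B.6 Proof of Theorem 4.2

Necessity is Theorem 4.1. Conversely, let $\theta\in(0,1)$ be upper semicomputable. Choose a rational $\varepsilon\in(0,1/20]$ with $\varepsilon<\theta<1-\varepsilon$. Then
$$\alpha=\frac{1-\varepsilon-\theta}{1-2\varepsilon}$$
is the supremum of a computable list of rationals in $[0,1]$.

Apply Appendix A with $L=9$ and without $T_0$, and take the rational law generated by $\Sigma(\bar f,\mu)$. By Lemmas A.4 and A.2, every compatible structure in a preservation model has
$$\varepsilon\le F_{1,NT}(1/2)\le\varepsilon+(1-2\varepsilon)(1-\alpha)=\theta.$$

Now apply Lemma A.3 with $x_b=1-\mathbf 1_{S_b}$. As in Section B.2, the test of every rule is nondecreasing, so $\bar f+g$ is a Lipschitz CDF. By (A.6), $\Sigma(\bar f+g,\mu)$ generates the same law, and it satisfies Condition N. By Lemma A.3(ii), it has $F_{1,NT}(1/2)=\theta$. $\square$
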